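# Robust screening of substitute goods under mean constrained ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller offers $d$ goods to one buyer. For each good the seller knows only an interval containing the buyer's valuation and a lower bound on its mean, and she maximizes worst-case expected profit over all joint distributions. We solve this problem when the goods are substitutes, in the sense that the maximal surplus is submodular in the valuations. This covers unit demand, matroid and polymatroid constraints. An optimal mechanism charges a fee for a vector of quotas, within which the buyer purchases at cost. For unit demand with zero costs and intervals starting at zero, the optimal profit is an explicit function of a concave envelope of the data. It can approach $d$ times the best guarantee from offering one good. For discrete valuations, polymatroid constraints and zero costs, we give the exact solution on a common grid, which contains the one-good theorem of Pınar and Kızılkale. For uniform grids starting at zero with unequal ranges, we give an error bound linear in the mesh.

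**Keywords** Screening · Mechanism design · Ambiguity · Robust optimization · Submodularity

**Mathematics Subject Classification** 90C47 · 90C90 · 91B26

## 1 Introduction

Pınar and Kızılkale [17, Theorem 2] found the best way to sell one good when only the possible valuations of the buyer and their mean are known. Unless the mean is low, the optimal payment is zero up to a cut-off and then rises linearly with the valuation. The present paper extends this result to several goods that compete for the same buyer. The new difficulty is that an offer on one good draws the buyer away from the others, so the goods cannot be priced one at a time.

Let $N=\{1,\dots,d\}$ be the set of goods. Inequalities between vectors are coordinatewise, and $\vee,\wedge$ denote the coordinatewise maximum and minimum. An allocation is a point of a compact convex set $X\subset\mathbb R^d_+$ that is *downward closed*: if $0\le x'\le x\in X$ then $x'\in X$. Its cost $C(x)$ is continuous, convex and nondecreasing, with $C(0)=0$. For indivisible goods, $x_j$ is the probability of receiving good $j$, and $C(x)$ is the least expected cost of a lottery over feasible bundles with these marginals.

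The buyer's type is a vector $v\in B=\prod_j[\ell_j,h_j]$, and his utility from allocation $x$ at price $p$ is $v\cdot x-p$. A *mechanism* is a Borel map $(x,p):B\to X\times\mathbb R$ satisfying incentive compatibility (IC) and individual rationality (IR):

$$v\cdot x(v)-p(v)\ \ge\ v\cdot x(v')-p(v'),\qquad v\cdot x(v)-p(v)\ \ge\ 0\qquad\text{for all }v,v'\in B.$$

The seller knows a vector $\alpha$ with $0\le\ell_j\le\alpha_j<h_j$ for all $j$. Her ambiguity set $\mathcal M$ consists of all distributions on $B$ whose mean is at least $\alpha$, with no restriction on correlation. We study

$$V=\sup_{(x,p)}\ \inf_{F\in\mathcal M}\ \int\big[p(v)-C(x(v))\big]\,dF(v).\tag{1}$$

The inner infimum is the *guarantee* of the mechanism. When $\ell=0$, our solution also solves the problem in which the mean equals $\alpha$ exactly.

The maximal surplus at valuations $\varphi\in\mathbb R^d_+$ is

$$\Pi(\varphi)=\max_{x\in X}\,\{\varphi\cdot x-C(x)\},$$

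a continuous, convex and nondecreasing function. We assume throughout that the goods are *substitutes*:

$$\Pi(\varphi\vee\varphi')+\Pi(\varphi\wedge\varphi')\le\Pi(\varphi)+\Pi(\varphi')\qquad\text{for all }\varphi,\varphi'\in\mathbb R^d_+.\tag{S}$$

For indivisible goods this is the indirect-utility form of the gross substitutes condition [1, 15]. It holds for every polymatroid with linear costs (Sect. 3), and hence for a buyer who wants at most one good, at most $k$ goods, or an independent set of a matroid.

### 1.1 Related literature

For one good with valuations in an interval, the problem was solved by Kos and Messner [12] and by Carrasco et al. [4], who also allow higher moments. Chen et al. [9] treat general convex ambiguity sets. Carrasco et al. [5] allow nonlinear payoffs with a one-dimensional type, and van Eck et al. [20] study finite menus. We borrow two ideas from this literature: certifying a guarantee by an affine lower bound on profit, and building worst cases from truncated equal-revenue distributions.

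The exact results for several goods that are closest to ours concern additive buyers. Carroll [6] proves that separate sales are maxmin optimal when the marginal distributions are known. Applied to the one-good worst cases, his theorem settles the additive case of (1). Che and Zhong [8] add information on the dispersion of bundle values and obtain bundling, with a comonotone worst case of Pareto type. Koçyiğit et al. [11] prove a separation result for minimax regret.

For a unit-demand buyer, Babaioff et al. [2] study deterministic prices under known marginals and show that optimizing them is computationally hard. We know of no earlier exact solution of (1) for unit demand with unequal ranges, or for general substitutes. Mean constraints with several buyers are a different extension, studied in [7, 18, 21].

Our upper bounds use virtual valuations [16, 3], and the Markov chain argument in Sect. 4 adapts Carroll's construction [6]. The comparison argument in Lemma 1 is that of Topkis [19].

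### 1.2 Contributions

Theorem 1 solves (1) under (S). It reduces the problem to a concave maximization in $2d$ variables and gives a saddle point. The optimal mechanism is a menu of *tiers*. Each tier has a fee and a vector of quotas, and the quotas grow linearly with the tier.

For polymatroids with zero costs, Proposition 1 gives a finite convex program for the worst case. For unit demand with zero costs, Theorem 2 solves this program in at most $d$ steps. When $\ell=0$ the answer is

$$V=\int_0^{\max_jh_j}R(A'(y))\,dy.$$

Here $A$ is the least concave nondecreasing function with $A(0)=0$ lying above the points $(h_j,\alpha_j)$, and $R(\beta)$ is the one-good guarantee on $[0,1]$ with mean $\beta$. The formula extends to submodular and subadditive buyers when the data are given bundle by bundle (Corollary 1). The gain over offering a single good is at most a factor $d$, and this is sharp (Corollary 2).

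Theorem 3 returns to discrete types, for polymatroids with zero costs. It is exact when all goods share a grid, and its case $d=1$ recovers [17, Theorem 2]. For uniform grids starting at zero with unequal ranges, it gives an approximation rather than an exact value.

## 2 The optimal mechanism for substitute goods

For $z,v\in\mathbb R^d_+$ define

$$W(z,v)=\max\{v\cdot x-C(x):x\in X,\ x\le z\},\qquad K(z,v)=\max_{0\le\varphi\le v}\{z\cdot\varphi-\Pi(\varphi)\}.$$

Thus $W(z,v)$ is the surplus of type $v$ when he may buy at cost subject to the quotas $z$. The first lemma is the only place where (S) is used.

**Lemma 1**

1. $W(z,v)=z\cdot v-K(z,v)$. In particular, $W$ is continuous and concave in $z$.
2. If $v\le v'$, then $K(z,v')-K(z,v)$ is nonnegative and nondecreasing in $z$.
3. There is a nondecreasing map $z\mapsto\bar\varphi(z)$ such that $\bar\varphi(z)$ attains $K(z,h)$.

*Proof* Consider the function $\varphi\cdot x-C(x)+z\cdot(v-\varphi)$ on $X\times[0,v]$. It is continuous, concave in $x$ and affine in $\varphi$, so the minimax theorem applies.

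Maximizing over $x$ and then minimizing over $\varphi$ gives $z\cdot v-K(z,v)$. Minimizing first over $\varphi$ gives $v\cdot(x\wedge z)-C(x)$. Since $x\wedge z\in X$ and $C(x\wedge z)\le C(x)$, the maximum of this over $x$ is $W(z,v)$. This proves part 1.

Write $f_z(\varphi)=z\cdot\varphi-\Pi(\varphi)$. For $z\le z'$ and any $\varphi,\varphi'\ge0$,

$$z\cdot(\varphi\wedge\varphi')+z'\cdot(\varphi\vee\varphi')=z\cdot(\varphi+\varphi')+(z'-z)\cdot(\varphi\vee\varphi')\ge z'\cdot\varphi+z\cdot\varphi'.$$

Together with (S), this yields

$$f_z(\varphi\wedge\varphi')+f_{z'}(\varphi\vee\varphi')\ \ge\ f_{z'}(\varphi)+f_z(\varphi').\tag{2}$$

Let $\varphi$ attain $K(z',v)$ and let $\varphi'$ attain $K(z,v')$. Then $\varphi\wedge\varphi'\le v$ and $\varphi\vee\varphi'\le v'$, so (2) gives

$$K(z,v)+K(z',v')\ge K(z',v)+K(z,v').$$

This is the monotonicity in part 2. Nonnegativity is immediate from the definition of $K$.

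For part 3, let $\bar\varphi(z)$ be a maximizer of $f_z$ over $[0,h]$ with the largest coordinate sum. Apply (2) with $\varphi=\bar\varphi(z')$ and $\varphi'=\bar\varphi(z)$. Since $f_z(\varphi\wedge\varphi')\le f_z(\varphi')$, the point $\varphi\vee\varphi'$ also maximizes $f_{z'}$. By the choice of $\varphi$ it equals $\varphi$, so $\bar\varphi(z)\le\bar\varphi(z')$. $\square$

We now describe the mechanism. Fix $\lambda,\mu\in\mathbb R^d_+$, and for $s\ge0$ put

$$z(s)=\mu+s\lambda,\qquad w(s)=W(z(s),h),\qquad\bar w(s)=\int_0^\infty e^{-r}w(s+r)\,dr.$$

Define

$$P(s)=w(s)-\bar w(s)+\bar w(0)-\mu\cdot(h-\ell),\tag{3}$$

$$D(\lambda,\mu)=\int_0^\infty e^{-s}\,W(\mu+s\lambda,h)\,ds-\lambda\cdot(h-\alpha)-\mu\cdot(h-\ell).\tag{4}$$

Because $X$ is bounded, $w$ is constant on $[\bar s,\infty)$ for some $\bar s\ge 0$.

In the *quota mechanism* with parameters $(\lambda,\mu)$, the buyer chooses a tier $s\in[0,\bar s]$ and an allocation $x\in X$ with $x\le z(s)$. He pays $P(s)+C(x)$, so the seller's profit is the fee $P(s)$. The options $(s,x)$ form a compact set and utility is continuous. Assigning each type his lexicographically largest optimal option therefore gives a Borel map satisfying IC.

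**Lemma 2** *For any $\lambda,\mu\ge0$, the quota mechanism satisfies IR and its fee is nondecreasing in the tier. Its profit from each type $v\in B$ is at least*

$$L(v)=D(\lambda,\mu)+\lambda\cdot(v-\alpha).$$

*Consequently its guarantee is at least $D(\lambda,\mu)$.*

*Proof* The function $w$ is bounded, continuous and concave. Hence $\bar w$ is concave and continuously differentiable, with $\bar w'=\bar w-w$. Since $L(h)=\bar w(0)-\mu\cdot(h-\ell)$, we have

$$P(s)=L(h)-\bar w'(s).$$

So $P$ is continuous and nondecreasing, and $P(\bar s)=L(h)$.

By Lemma 1(1), the best utility of type $v$ within tier $s$ is

$$W(z(s),v)-P(s)=\big[K(z(s),h)-K(z(s),v)\big]+\big[\bar w(s)-z(s)\cdot(h-v)-L(h)\big].\tag{5}$$

The first bracket is nonnegative and nondecreasing in $s$, by Lemma 1(2). At $s=0$ the second bracket equals $\mu\cdot(v-\ell)\ge0$. This proves IR.

The derivative of the second bracket is

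$$\bar w'(s)-\lambda\cdot(h-v)=L(v)-P(s).$$

If $s<\bar s$ and $P(s)<L(v)$, then (5) is strictly larger at a slightly higher tier, so type $v$ does not choose $s$. If he chooses $\bar s$, the profit is $L(h)\ge L(v)$. In all cases the profit is at least $L(v)$.

Finally, $\int L\,dF\ge D(\lambda,\mu)$ for every $F\in\mathcal M$, because $\lambda\ge0$. $\square$

We turn to the worst case. Let $\Phi$ be the set of maps $\varphi:(0,1)\to[0,h]$ whose coordinates are nonincreasing. Consider the convex program

$$\min_{\varphi\in\Phi}\int_0^1\Pi(\varphi(\tau))\,d\tau\quad\text{subject to}\quad\int_0^1\varphi(\tau)\ln\frac1\tau\,d\tau\ge\alpha,\qquad\int_0^1\varphi(\tau)\,d\tau\ge\ell.\tag{6}$$

For feasible $\varphi$, put

$$v_\varphi(\tau)=\frac1\tau\int_0^\tau\varphi(\tau')\,d\tau',\qquad 0<\tau\le1,$$

and let $F_\varphi$ be the law of $v_\varphi(\tau)$ when $\tau$ is uniform on $(0,1)$.

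**Lemma 3** *If $\varphi$ is feasible in (6), then $F_\varphi\in\mathcal M$, and every mechanism earns at most $\int_0^1\Pi(\varphi(\tau))\,d\tau$ under $F_\varphi$. This bound uses IC and IR only among the types $v_\varphi(\tau)$.*

*Proof* Write $v(\tau)=v_\varphi(\tau)$. This path is nonincreasing, bounded above by $h$, and satisfies $v(1)\ge\ell$, so it lies in $B$. By Fubini's theorem its mean is $\int_0^1\varphi\ln(1/\tau)\,d\tau\ge\alpha$.

Fix a mechanism, and let $x(\tau)$, $p(\tau)$ and $u(\tau)$ be the allocation, payment and utility of type $v(\tau)$. IC gives

$$u(\tau')-u(\tau)\ge x(\tau)\cdot\big(v(\tau')-v(\tau)\big)\qquad\text{for all }\tau,\tau'.$$

Since $X$ is bounded, $u$ is bounded, and it is Lipschitz on each interval $[\varepsilon,1]$. Letting $\tau'\to\tau$ from both sides shows that $u'=x\cdot v'$ almost everywhere. Also $\tau v'=\varphi-v$ almost everywhere. Therefore

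$$(\tau u)'=u+x\cdot(\varphi-v)=x\cdot\varphi-p.$$

Integrating, and using $u(1)\ge0$,

$$\int_\varepsilon^1[p-C(x)]\,d\tau=\int_\varepsilon^1[x\cdot\varphi-C(x)]\,d\tau-u(1)+\varepsilon u(\varepsilon)\le\int_\varepsilon^1\Pi(\varphi)\,d\tau+\varepsilon u(\varepsilon).$$

Now let $\varepsilon\to0$. $\square$

**Lemma 4** *The minimum in (6) is attained. It equals $\max_{\lambda,\mu\ge0}D(\lambda,\mu)$, which is also attained.*

*Proof* The constant path $\varphi\equiv h$ satisfies all $2d$ constraints strictly. By Helly's selection theorem, a minimizing sequence has a pointwise convergent subsequence. Its limit is feasible and optimal by dominated convergence.

We use the Lagrange duality theorem [14, Sect. 8.6]. For a convex program with finitely many inequality constraints, a finite value and a strictly feasible point, it states that the value is the maximum over nonnegative multipliers of the infimum of the Lagrangian. Here the Lagrangian is

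$$\lambda\cdot\alpha+\mu\cdot\ell-\int_0^1\big[z(\ln\tfrac1\tau)\cdot\varphi(\tau)-\Pi(\varphi(\tau))\big]\,d\tau.$$

The integrand is at most $K(z(\ln\frac1\tau),h)$. Equality holds for $\varphi(\tau)=\bar\varphi(z(\ln\frac1\tau))$, which belongs to $\Phi$ by Lemma 1(3). Substituting $\tau=e^{-s}$ and using Lemma 1(1), the infimum of the Lagrangian over $\Phi$ is

$$\lambda\cdot\alpha+\mu\cdot\ell+\int_0^\infty e^{-s}\big[w(s)-z(s)\cdot h\big]\,ds=D(\lambda,\mu).\qquad\square$$

The lemmas combine into our main result.

**Theorem 1** *Assume (S). Let $(\lambda,\mu)$ maximize the concave function (4) over $\mathbb R^{2d}_+$, and let $\varphi$ solve (6).*

1. *The value of (1) is $V=D(\lambda,\mu)=\int_0^1\Pi(\varphi(\tau))\,d\tau$.*
2. *The quota mechanism with parameters $(\lambda,\mu)$ earns at least $V$ under every $F\in\mathcal M$. No mechanism earns more than $V$ under $F_\varphi$.*
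3. *If $\ell=0$, then $\varphi$ can be chosen so that $F_\varphi$ has mean exactly $\alpha$. The same value and mechanism then solve the problem with exactly known means.*

*Proof* Lemma 2 gives $V\ge D(\lambda,\mu)$, Lemma 3 gives $V\le\int\Pi(\varphi)$, and Lemma 4 shows that the two bounds coincide. This proves parts 1 and 2.

For part 3, if the $j$th mean $m_j$ of $F_\varphi$ exceeds $\alpha_j$, multiply $\varphi_j$ by $\alpha_j/m_j$. Since $\ell=0$, the new path is feasible. Since $\Pi$ is nondecreasing, it is still optimal. $\square$

Evaluating (4) and the fees (3) requires only surplus maximization for the single type $h$. Moreover, Lemma 2 holds for arbitrary parameters. An approximate maximizer of $D$ therefore gives a mechanism that is exactly incentive compatible and loses at most the optimization error.

## 3 The optimal mechanism under polymatroid constraints

Let $\rho:2^N\to\mathbb R_+$ be nondecreasing and submodular, with $\rho(\emptyset)=0$. In this section and the next, $C=0$ and

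$$X=\Big\{x\ge0:\sum_{j\in S}x_j\le\rho(S)\text{ for all }S\subseteq N\Big\}.$$

By the greedy theorem [10, 13], $\Pi$ is the Lovász extension

$$\hat\rho(\varphi)=\int_0^\infty\rho(\{j:\varphi_j>y\})\,dy,\qquad\varphi\ge0.\tag{7}$$

For any ordering of the goods by nonincreasing $\varphi_j$, the maximum of $\varphi\cdot x$ is attained at the *greedy vector*, whose coordinates sum to $\rho(S)$ on each initial segment $S$. The function $\hat\rho$ is sublinear, and (S) follows by applying the submodularity of $\rho$ inside (7).

Linear costs $c\cdot x$ with $c\ge0$ reduce to this case. They give $\Pi(\varphi)=\hat\rho((\varphi-c)_+)$, which still satisfies (S). In (6) one may delete the goods with $c_j\ge h_j$ and replace $\varphi$ by $\varphi\vee c$. The value is then the zero-cost value for the data $h-c$, $(\alpha-c)_+$, $(\ell-c)_+$.

Order the goods so that $h_1\le\dots\le h_d$, and put $h_0=0$ and $\delta_k=h_k-h_{k-1}$. Define

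$$g(q)=\int_0^q\ln\frac1\tau\,d\tau=q(1-\ln q),\qquad R=g^{-1}.$$

The function $g$ is a concave increasing bijection of $[0,1]$.

**Proposition 1** *The value $V$ is the minimum of $\sum_{k=1}^d\delta_k\,\hat\rho(q^k)$ over vectors $q^1,\dots,q^d\in[0,1]^d$ satisfying $q^k_j=0$ for $j<k$ and*

$$\sum_{k\le j}\delta_k\,g(q^k_j)\ge\alpha_j,\qquad\sum_{k\le j}\delta_k\,q^k_j\ge\ell_j\qquad(j\in N).$$

*For any minimizer, a worst case is $v_j=\sum_{k\le j}\delta_k\min\{1,q^k_j/\tau\}$ with $\tau$ uniform on $(0,1)$.*

*Proof* Given feasible vectors $q^k$, set $\varphi_j(\tau)=\sum_k\delta_k\mathbf 1[q^k_j>\tau]$. This path is feasible in (6), and $v_\varphi$ has the stated form. By sublinearity,

$$\hat\rho(\varphi(\tau))\le\sum_k\delta_k\,\rho(\{j:q^k_j>\tau\}).$$

Integrating over $\tau$ gives $V\le\sum_k\delta_k\hat\rho(q^k)$.

Conversely, let $\varphi$ solve (6), and let $q_j(y)$ be the length of the initial interval $\{\tau:\varphi_j(\tau)>y\}$. By (7) and Fubini's theorem,

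$$V=\int_0^{h_d}\hat\rho(q(y))\,dy,\qquad\int_0^{h_j}g(q_j(y))\,dy\ge\alpha_j,\qquad\int_0^{h_j}q_j(y)\,dy\ge\ell_j.$$

Let $q^k$ be the average of $q(y)$ over $(h_{k-1},h_k)$, with $q^k=0$ if $\delta_k=0$. Since $g$ is concave, these vectors are feasible. Since $\hat\rho$ is convex, their objective is at most $V$. $\square$

For *unit demand*, where $\rho(S)=1$ for all $S\ne\emptyset$, the problem has an explicit solution. Set $H_0=A_0=Q_0=0$. At stage $i=1,2,\dots$, let $q_i$ be the least $q\in[0,1]$ such that every good with $h_j>H_{i-1}$ satisfies

$$A_{i-1}+(h_j-H_{i-1})\,g(q)\ge\alpha_j,\tag{8}$$

$$Q_{i-1}+(h_j-H_{i-1})\,q\ge\ell_j.\tag{9}$$

If $q_i=0$, stop and put $\kappa=i-1$. Otherwise, among the goods for which (8) or (9) is tight at $q_i$, choose a good $j_i$ with the largest $h_j$. Then put

$$H_i=h_{j_i},\qquad b_i=H_i-H_{i-1},\qquad A_i=A_{i-1}+b_i\,g(q_i),\qquad Q_i=Q_{i-1}+b_iq_i.$$

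At stage 1 all inequalities are strict at $q=1$. At stage $i+1$ they are all strict at $q=q_i$, by the choice of $j_i$. Hence the recursion is well defined, $\kappa\le d$, and $1>q_1>\dots>q_\kappa>0$.

Put $s_i=\ln(1/q_i)$ and $\Lambda_{\kappa+1}=M_{\kappa+1}=0$. For $i=\kappa,\dots,1$, determine $\Lambda_i$ and $M_i$ from

$$M_i+s_i\Lambda_i=1,\qquad\begin{cases}M_i=M_{i+1}&\text{if (8) is tight for }j_i,\\ \Lambda_i=\Lambda_{i+1}&\text{otherwise.}\end{cases}$$

Finally, set $\lambda_{j_i}=\Lambda_i-\Lambda_{i+1}$ and $\mu_{j_i}=M_i-M_{i+1}$, with $\lambda_j=\mu_j=0$ for all other goods.

**Theorem 2** *For a unit-demand buyer and zero costs, the following hold.*

1. *The value is $V=\sum_{i=1}^\kappa b_iq_i$. The quota mechanism with the parameters just defined is optimal, and its fees are*
$$P(s)=\sum_{i=1}^\kappa b_i\Big[M_iq_i+\Lambda_i\big(\min\{1,q_ie^s\}-q_i\big)\Big].$$
2. *If $\ell=0$, let $A$ be the least concave nondecreasing function on $[0,h_d]$ with $A(0)=0$ and $A(h_j)\ge\alpha_j$ for all $j$. Then*
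$$V=\int_0^{h_d}R(A'(y))\,dy,\tag{10}$$
*and the mechanism allocates only goods whose points $(h_j,\alpha_j)$ are vertices of the graph of $A$.*

*Proof* *Upper bound.* Let $q(y)=q_i$ on $(H_{i-1},H_i]$ and $q(y)=0$ for $y>H_\kappa$. Put

$$\varphi_j(\tau)=\int_0^{h_j}\mathbf 1[q(y)>\tau]\,dy.$$

The constraints of (6) for good $j$ are exactly (8) and (9) at the last stage $i\le\kappa+1$ with $h_j>H_{i-1}$. So $\varphi$ is feasible. Also

$$\int_0^1\max_j\varphi_j(\tau)\,d\tau=\int_0^{h_d}q(y)\,dy=\sum_ib_iq_i.$$

By Lemma 3, $V\le\sum_ib_iq_i$.

*Lower bound.* Since $s_i<s_{i+1}$, backward induction gives $M_{i+1}+s_i\Lambda_{i+1}\le1$ and hence $\lambda,\mu\ge0$. By construction, $\lambda_{j_i}>0$ only if $\alpha_{j_i}=A_i$, and $\mu_{j_i}>0$ only if $\ell_{j_i}=Q_i$. Summation by parts yields

$$\lambda\cdot(h-\alpha)=\sum_ib_i\Lambda_i\big(1-g(q_i)\big),\qquad\mu\cdot(h-\ell)=\sum_ib_iM_i(1-q_i).$$

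Type $h$ fills his unit of demand starting from the most valuable good, so

$$w(s)=\sum_ib_i\min\{1,M_i+s\Lambda_i\}=\sum_ib_i\big(M_i+\Lambda_i\min\{s,s_i\}\big).$$

It follows that

$$\bar w(s)-w(s)=\sum_ib_i\Lambda_i\big(1-\min\{1,q_ie^s\}\big),\qquad\bar w(0)=\sum_ib_i\big(M_i+\Lambda_i(1-q_i)\big).$$

Substitution in (3) gives the stated fees. Substitution in (4), with $g(q_i)-q_i=s_iq_i$, gives

$$D(\lambda,\mu)=\sum_ib_iq_i(M_i+s_i\Lambda_i)=\sum_ib_iq_i.$$

Lemma 2 completes the proof of part 1.

If $\ell=0$, then (9) is never tight at a positive $q_i$. Thus $(H_i,A_i)=(h_{j_i},\alpha_{j_i})$, and $g(q_i)$ is the largest slope from $(H_{i-1},A_{i-1})$ to a data point on its right. The recursion therefore traces the vertices of $A$. We have $A'=g(q_i)$ on $(H_{i-1},H_i)$ and $A'=0$ beyond $H_\kappa$, which proves part 2. $\square$

For $d=1$ the value is $\max\{\ell_1,\,h_1R(\alpha_1/h_1)\}$. Its two branches are the interval versions of the posted price and ascending price regimes of [17].

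For an example with two goods, take $\ell=0$, $h=(1,11)$ and $\alpha=(2e^{-1},\,2e^{-1}+40e^{-3})$. Then $q_1=e^{-1}$ and $q_2=e^{-3}$. Tier $s\in[0,3]$ has quotas $(2s/3,\,s/3)$ and fee

$$\min\{1,e^{s-1}\}-e^{-1}+\tfrac{10}3\big(e^{s-3}-e^{-3}\big).$$

The guarantee is $e^{-1}+10e^{-3}\approx0.866$. Offering only the first good guarantees about $0.368$, and offering only the second about $0.736$.

Any finite set of mutually exclusive alternatives can be treated as goods under unit demand. Taking the alternatives to be bundles gives the next result.

**Corollary 1** *Let $\mathcal V$ be the class of monotone, monotone subadditive, or monotone submodular functions on the subsets of a finite set, vanishing at $\emptyset$. Let $h\in\mathcal V$, and suppose costs are zero. Suppose the seller knows only that the buyer's valuation satisfies $v\in\mathcal V$, $v\le h$ and $\mathbb Ev(S)\ge\alpha(S)$, where $0\le\alpha(S)<h(S)$ for $S\ne\emptyset$. Then her best guarantee is (10), computed from the points $(h(S),\alpha(S))$.*

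*Proof* Treat each nonempty bundle as a good. The mechanism of Theorem 2 keeps its guarantee on the smaller type set.

The worst-case types in the proof of Theorem 2 are $v(S)=\Psi_\tau(h(S))$, where

$$\Psi_\tau(t)=\int_0^t\min\{1,q(y)/\tau\}\,dy.$$

Since $q(y)$ is nonincreasing, $\Psi_\tau$ is concave and nondecreasing, and $\Psi_\tau(0)=0$. Composition with such a function preserves each of the three classes. These types are therefore admissible, and Lemma 3 gives the matching upper bound. $\square$

**Corollary 2** *For unit demand, zero costs and $\ell=0$, let $V_1=\max_jh_jR(\alpha_j/h_j)$ be the best guarantee from offering one good. Then $V\le dV_1$, and the factor $d$ cannot be reduced.*

*Proof* Concavity of $A$ gives $g(q_i)\le A_i/H_i$. Hence $b_iq_i\le H_iR(A_i/H_i)\le V_1$, and summing over $i$ gives the bound.

For sharpness, take $t>1$ and

$$h_j=\sum_{i\le j}e^{t^i},\qquad\alpha_j=\sum_{i\le j}(1+t^i).$$

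Then $q_i=e^{-t^i}$ and $b_iq_i=1$ for $i=1,\dots,d$, so $V=d$. The number $r_j=h_jR(\alpha_j/h_j)$ lies in $[1,d]$ and solves $r_j(1+\ln(h_j/r_j))=\alpha_j$. As $t\to\infty$, both $\alpha_j/t^j$ and $(\ln h_j)/t^j$ tend to $1$. Hence $r_j\to1$ for every $j$. $\square$

## 4 Discrete types

We keep the polymatroid and zero costs, and replace $B$ by a product $T=\prod_jT_j$ of finite sets. Let $V_T$ be the value of (1) on $T$.

For a grid $G=\{t_1<\dots<t_m\}\subset\mathbb R_+$ with $m\ge2$, and for $r\in[t_1,t_m]$, put

$$a_G(r)=t_1+\sum_{i=2}^m(t_i-t_{i-1})\min\{1,r/t_i\}.$$

This is the mean of the distribution on $G$ with $\Pr(v\ge t_i)=\min\{1,r/t_i\}$ for $i\ge2$. Let $r_G(a)$ be the least $r\in[t_1,t_m]$ with $a_G(r)\ge a$.

**Lemma 5** *For finitely many indices $k$, let $G_k$ be a grid and $N_k\subseteq N$. Let $r^k$ be a vector with $r^k_j\in[\min G_k,\max G_k]$ for $j\in N_k$ and $r^k_j=0$ otherwise. Suppose that each $T_j$ contains every sum $\sum_{k:j\in N_k}y_k$ with $y_k\in G_k$. Then there is a distribution on $T$ with means $\sum_{k:j\in N_k}a_{G_k}(r^k_j)$ under which no mechanism earns more than $\sum_k\hat\rho(r^k)$.*

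*Proof* Fix $k$ and write $G_k=\{t_1<\dots<t_m\}$. Place one particle on $G_k$ for each $j\in N_k$, using a common uniform variable $\omega$. If $r^k_j\in[t_i,t_{i+1}]$, particle $j$ starts at $t_{i+1}$ when $\omega<(r^k_j-t_i)/(t_{i+1}-t_i)$, and at $t_i$ otherwise.

Each point $t_i$ with $i<m$ carries an independent Poisson clock of rate $t_i/(t_{i+1}-t_i)$. When it rings, all particles at $t_i$ move to $t_{i+1}$. The positions remain weakly ordered in the same way as the numbers $r^k_j$.

Run these systems independently for the different $k$. The joint state $Y_s$ is a finite Markov chain, with generator $\mathcal G$. Let $v_j(Y)$ be the sum of the positions of the particles labelled $j$. Our distribution is the law of $v(Y_\theta)$, where $\theta$ is an independent exponential time of mean $1$.

A particle at $t_i$ moves before time $\theta$ with probability $t_i/t_{i+1}$. Multiplying these probabilities and averaging over $\omega$ shows that particle $j$ ends at or above $t_i$ with probability $\min\{1,r^k_j/t_i\}$, for $i\ge2$. This gives the stated means.

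Let $S_k$ be the set of particles at the top of $G_k$. It is an initial segment of a fixed ordering of $N_k$ by nonincreasing $r^k_j$. At time $\theta$ we have $\Pr(j\in S_k)=r^k_j/\max G_k$. Using the greedy vector for this ordering,

$$(\max G_k)\,\mathbb E\rho(S_k)=\hat\rho(r^k).\tag{11}$$

A particle below the top has drift equal to its position, and a particle at the top has drift zero. Hence

$$\mathcal Gv=v-\sum_k(\max G_k)\mathbf 1_{S_k}.$$

Fix a mechanism, and regard its allocation $x$, payment $p$ and utility $u$ as functions of the state. Applying IC to each transition gives $\mathcal Gu\ge x\cdot\mathcal Gv$. The resolvent identity and IR give

$$\mathbb Eu(Y_\theta)=\mathbb Eu(Y_0)+\mathbb E\,\mathcal Gu(Y_\theta)\ge\mathbb E\,(x\cdot\mathcal Gv)(Y_\theta).$$

Therefore, at time $\theta$,

$$\mathbb Ep=\mathbb E(v\cdot x-u)\le\sum_k(\max G_k)\,\mathbb E\sum_{j\in S_k}x_j\le\sum_k(\max G_k)\,\mathbb E\rho(S_k).$$

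Now apply (11). $\square$

**Theorem 3** *Let $X$ be a polymatroid and let costs be zero.*

1. *If $T_j=G$ and $\alpha_j\in[t_1,t_m]$ for all $j$, then*
$$V_T=\hat\rho\big(r_G(\alpha_1),\dots,r_G(\alpha_d)\big).$$
2. *Let $T_j=\{0,\Delta,2\Delta,\dots,h_j\}$ and $0\le\alpha_j<h_j$, and let $V$ be the value for the intervals $[0,h_j]$. The quota mechanism of Theorem 1 guarantees at least $V$ on $T$, and*
$$V\le V_T\le V+\Delta\sum_{k:\delta_k>0}\rho(\{k,\dots,d\}).$$

*Proof* For part 1, put $r_j=r_G(\alpha_j)$. Lemma 5 with a single grid gives $V_T\le\hat\rho(r)$.

For the reverse inequality, consider one good $j$. If $r_j=t_1$, post the price $t_1$. Otherwise choose $i$ with $t_i<r_j\le t_{i+1}$, and put

$$\eta=\Big(\sum_{k>i}\frac{t_k-t_{k-1}}{t_k}\Big)^{-1}.$$

The equation $a_G(r_j)=\alpha_j$ then reads $r_j=\eta(\alpha_j-t_i)$. As in [17], post the price $t_k$ with probability $\eta(t_k-t_{k-1})/t_k$ for $k>i$. A buyer with valuation $v_j\in G$ pays $\eta(v_j-t_i)_+$ on average, so this guarantees $r_j$.

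Choose $x^*\in X$ with $x^*\cdot r=\hat\rho(r)$. Run these one-good mechanisms side by side, scaling the allocation and payment for good $j$ by $x^*_j$. The result satisfies IC and IR. Its allocations are at most $x^*$ and so lie in $X$, and it guarantees $\hat\rho(r)$.

In part 2, the lower bound follows by restricting the quota mechanism to $T$. For the upper bound, take a minimizer $(q^k)$ from Proposition 1. For each $k$ with $\delta_k>0$, let

$$G_k=\{0,\Delta,\dots,\delta_k\},\qquad N_k=\{k,\dots,d\},\qquad r^k_j=\min\{\delta_k,\ \delta_kq^k_j+\Delta\}\quad(j\in N_k).$$

We claim that $a_{G_k}(r^k_j)\ge\delta_kg(q^k_j)$. This is clear if $r^k_j=\delta_k$. Otherwise,

$$a_{G_k}(r^k_j)\ge\int_0^{\delta_k}\min\Big\{1,\frac{\delta_kq^k_j+\Delta}{y+\Delta}\Big\}dy\ge\int_0^{\delta_k}\min\Big\{1,\frac{\delta_kq^k_j}y\Big\}dy=\delta_k\,g(q^k_j).$$

So the distribution of Lemma 5 has mean at least $\alpha$. By monotonicity and sublinearity, $\hat\rho(r^k)\le\delta_k\hat\rho(q^k)+\Delta\rho(N_k)$. Summing over $k$ completes the proof. $\square$

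To recover [17, Theorem 2], take $d=1$, $\rho(\{1\})=1$ and an equally spaced grid with $t_1>0$. The coefficients of that theorem telescope:

$$\mathcal H^m_k=\frac1{t_m}\prod_{i=k}^{m-1}\Big(1+\frac\Delta{t_i}\Big)=\frac1{t_k}.$$

Its threshold is therefore $\alpha^*=a_G(t_1)$, and its optimal profit is $r_G(\alpha)$. For unit demand, part 2 shows that the closed form (10) is within $d\Delta$ of the discrete optimum.

## 5 Concluding remarks

We have solved the mean constrained screening problem for one buyer and any number of substitute goods with interval valuations. Under (S), the highest type loses at least as much as any other type from quota that he cannot use. This comparison lets a single fee schedule, computed for that type, enforce an affine lower bound on the profit from all types.

Three questions remain open here. We do not treat technologies that violate (S). For several goods with positive lower endpoints, we solve the problem with lower bounds on the means but not the one with exactly known means. Finally, on grids of unequal range we have the estimate of Theorem 3(2) but no exact formula.

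## References

1. Ausubel, L.M., Milgrom, P.R.: Ascending auctions with package bidding. Front. Theor. Econ. **1**(1) (2002)
2. Babaioff, M., Feldman, M., Gonczarowski, Y.A., Lucier, B., Talgam-Cohen, I.: Escaping cannibalization? Correlation-robust pricing for a unit-demand buyer. In: Proc. ACM Conference on Economics and Computation (2020)
3. Cai, Y., Devanur, N.R., Weinberg, S.M.: A duality based unified approach to Bayesian mechanism design. In: Proc. ACM Symposium on Theory of Computing (2016)
4. Carrasco, V., Farinha Luz, V., Kos, N., Messner, M., Monteiro, P., Moreira, H.: Optimal selling mechanisms under moment conditions. J. Econ. Theory **177**, 245–279 (2018)
5. Carrasco, V., Farinha Luz, V., Monteiro, P., Moreira, H.: Robust mechanisms: the curvature case. Econ. Theory **68**, 203–222 (2019)
6. Carroll, G.: Robustness and separation in multidimensional screening. Econometrica **85**(2), 453–488 (2017)
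7. Che, E.W.: Distributionally robust optimal auction design under mean constraints. arXiv:1911.07103 (2019)
8. Che, Y.-K., Zhong, W.: Robustly optimal mechanisms for selling multiple goods. Rev. Econ. Stud. (2025). arXiv:2105.02828
9. Chen, Z., Hu, Z., Wang, R.: Screening with limited information: a dual perspective. Oper. Res. **72**(4) (2024)
10. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach (1970)
11. Koçyiğit, Ç., Rujeerapaiboon, N., Kuhn, D.: Robust multidimensional pricing: separation without regret. Math. Program. **196**, 841–874 (2022)
12. Kos, N., Messner, M.: Selling to the mean. IGIER Working Paper 551, Bocconi University (2015)
13. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art, pp. 235–257. Springer (1983)
14. Luenberger, D.G.: Optimization by Vector Space Methods. Wiley (1969)
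15. Murota, K.: Discrete Convex Analysis. SIAM (2003)
16. Myerson, R.B.: Optimal auction design. Math. Oper. Res. **6**(1), 58–73 (1981)
17. Pınar, M.Ç., Kızılkale, C.: Robust screening under ambiguity. Math. Program. **163**, 273–299 (2017)
18. Suzdaltsev, A.: An optimal distributionally robust auction. arXiv:2006.05192 (2020)
19. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**(2), 305–321 (1978)
20. van Eck, T.S.G., Kleer, P., van Leeuwaarden, J.S.H.: Mean-variance finite-menu pricing. arXiv:2611.36348 (2026)
21. Zhang, W.: Robust private supply of a public good. arXiv:2201.00923 (2022)
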